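# A convergence criterion for constant-coefficient intermixed methods for fixed-point problems and mixed variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study all iterative schemes in a real Hilbert space that are built from finitely many evaluations of nonlinear mappings per step and from linear combinations with constant coefficients, the linear part being stable. We prove a dichotomy for $q$-contractions that fix the origin. Either the scheme has a nonzero periodic orbit for some such mappings on a Euclidean space, or it converges linearly for all of them in every Hilbert space, with complexity polynomial in $1/(1-q)$. Consequently, the intermixed viscosity version of a fixed-point scheme, with $\alpha_n=1/\log(n+3)$, converges strongly for all nonexpansive mappings with fixed points if and only if no such orbit exists. The same condition is sufficient for regularized splitting schemes for the combination of mixed variational inequality problems with inverse strongly monotone operators. We determine exactly which nonincreasing null sequences $\{\alpha_n\}$ serve all these fixed-point schemes. Finally, we show that the criterion is undecidable.

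**Keywords:** Intermixed algorithm; Mixed variational inequality problems; Strong convergence; Periodic orbits; Polynomial complexity

## 1 Introduction

Let $H$ be a real Hilbert space, and let $P_C$ denote the projection onto a nonempty closed convex set $C\subseteq H$. A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $q$-Lipschitz for some $q<1$. Its fixed-point set is written $\operatorname{Fix}(T)$. Given $A:H\to H$ and a proper, convex, lower semicontinuous function $f$, the *mixed variational inequality problem* asks for $x\in C$ with

$$\langle y-x,Ax\rangle+f(y)-f(x)\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $VI(C,A,f)$ for its solution set.

In 2000, Moudafi [1] obtained strong convergence to a fixed point by mixing $T$ with a vanishing multiple of a contraction. In 2015, Yao et al. [2] coupled two such iterations. The basic form of their *intermixed algorithm* is

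$$\begin{cases}x_{n+1}=(1-\beta)x_n+\beta\bigl(\alpha_ng_1(y_n)+(1-\alpha_n)T_1x_n\bigr),\\ y_{n+1}=(1-\beta)y_n+\beta\bigl(\alpha_ng_2(x_n)+(1-\alpha_n)T_2y_n\bigr),\end{cases}\tag{1.2}$$

where $g_1,g_2$ are contractions. In 2023, Khuangsatung and Kangtunyakarn [3] adapted it to the sets $\Omega_i=\operatorname{Fix}(T_i)\cap VI(C,A_i,f_i)\cap VI(C,B_i,f_i)$, with limits characterized by

$$x^*=P_{\Omega_1}g_1(y^*),\qquad y^*=P_{\Omega_2}g_2(x^*).\tag{1.3}$$

Algorithm (1.2) is built on the Mann iteration. One may instead start from a scheme with inertia, reflections, several stages or auxiliary sequences, and each choice normally receives its own proof. General principles are available for Fejér-monotone methods [4] and for methods reducible to a Mann iteration [5], but an arbitrary scheme comes with neither structure.

**Question.** Which schemes can be turned into strongly convergent intermixed algorithms, and with which parameters $\alpha_n$?

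We answer this for schemes with constant coefficients and a stable linear part. The only obstruction is a periodic orbit for contractions of a Euclidean space (Theorem 3.3). A nonincreasing null sequence serves every unobstructed fixed-point scheme exactly when $\alpha_{n+1}-\alpha_n=O(\alpha_n^r)$ for every $r$ (Theorem 3.4). Theorem 3.5 gives the sufficiency of the criterion for splitting schemes for (1.1).

The main tool is Theorem 3.1: *a scheme that converges for all contractions fixing the origin automatically has polynomial complexity and polynomial sensitivity to errors.* It allows several mappings, repeated evaluations, and proximal or gradient steps.

The closest earlier work concerns the worst-case analysis of algorithms [6, 7]. Goujaud et al. [8] searched for cycles by semidefinite programming and asked whether divergence always entails a cycle. Corollary 4.2 answers a version of that question. Kharitenko and Scherer [9] proved that, for one slope-restricted nonlinearity in unrestricted dimension, the O'Shea–Zames–Falb multiplier test is exact for finite-gain stability. Our Lemma 2.5 adapts their duality argument. Their theorem concerns a fixed class of nonlinearities, whereas viscosity methods require control of the gain as $q\to1$, where multipliers degenerate. We obtain this control by passing repeatedly to quotients of the scheme. The procedure is inspired by facial reduction [10] and by the balanced equivalence relations of network dynamics [11].

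Section 2 contains definitions and lemmas, and Sect. 3 the main results. Section 4 treats split feasibility and convex minimization. Section 5 gives an example and proves undecidability.

## 2 Preliminary

Real matrices act on tuples of vectors of $H$ by forming linear combinations. For a proper, convex, lower semicontinuous function $h$, we write $J_h=(I+\partial h)^{-1}$. An operator $A$ is *$\delta$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\delta\|Ax-Ay\|^2$ for all $x,y$.

**Definition 2.1** A *scheme* consists of real matrices $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ and labels $\ell(1),\dots,\ell(d)$, not necessarily distinct. The spectral radius of $\mathsf A$ is less than one, $\mathsf D$ is a strictly lower triangular $d\times d$ matrix, and each label is declared *free* or *potential*.

For $q\in(0,1)$, a *$q$-family* $T=(T_\ell)$ consists of $q$-Lipschitz mappings $H\to H$ such that $T_\ell$ is the gradient of a real function whenever $\ell$ is potential. It is *centered* if all $T_\ell0=0$. Writing $(Tx)^j=T_{\ell(j)}x^j$, an *orbit* is a sequence $\{s_n\}$ with

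$$x_n=\mathsf Cs_n+\mathsf Dz_n,\qquad z_n=Tx_n,\qquad s_{n+1}=\mathsf As_n+\mathsf Bz_n.\tag{2.1}$$

In a *perturbed orbit*, $z_n=Tx_n+e_n$. The scheme is *cycle-free* if no centered $q$-family on a Euclidean space, for any $q<1$, has a nonzero periodic orbit. Period one is included.

The assumption on $\mathsf D$ makes (2.1) explicit. The assumption on $\mathsf A$ says only that all orbits tend to zero when $T=0$.

A constant orbit is a *regular equilibrium* if $x^i=x^j$ whenever $\ell(i)=\ell(j)$. Subtracting a regular equilibrium turns a $q$-family into a centered one.

Put $G_0=\mathsf D$, $G_k=\mathsf C\mathsf A^{k-1}\mathsf B$ for $k\ge1$, and

$$(Gz)_n=\sum_{k\ge0}G_kz_{n-k},\qquad G(\zeta)=\sum_{k\ge0}G_k\zeta^k.$$

The matrices $G_k$ decay exponentially. For a centered family, nonzero periodic orbits correspond to nonzero periodic solutions of $z=TGz$ on $\mathbb Z$, through $s_n=\sum_{k\ge1}\mathsf A^{k-1}\mathsf Bz_{n-k}$.

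**Lemma 2.2** ([12, 13]) *The following statements hold.*

(i) *(Kirszbraun) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

(ii) *(Moreau) The nonexpansive gradients on $H$ are exactly the mappings $2J_h-I$.*

(iii) *(Rockafellar) Every cyclically monotone set lies in the graph of some $\partial h$.*

(iv) *Let $\mathcal A$ be maximal monotone with $\Omega=\mathcal A^{-1}0\ne\emptyset$, and let $g$ be a $\sigma$-contraction. As $t\to\infty$, the solution of $p_t=(I+t\mathcal A)^{-1}g(p_t)$ converges strongly to the solution of $p=P_\Omega g(p)$.*

Statement (iv) follows from the pointwise convergence $(I+t\mathcal A)^{-1}\to P_\Omega$, since $(1-\sigma)\|p_t-p\|\le\|(I+t\mathcal A)^{-1}g(p)-p\|$.

We next recall the multipliers of absolute stability theory [14]. Let $\Lambda$ be a finite or countable set of labelled vertices. We adjoin a vertex $*$ at which every signal is zero.

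**Definition 2.3** A *multiplier* is a real $\Lambda\times\Lambda$ matrix $M$ with bounded diagonal, nonpositive off-diagonal entries, and nonnegative row and column sums. Entries between different labels must vanish, and the block of each free label must be symmetric.

For $a\ne b$ put $\mu_{ab}=-M_{ab}$, and let $\mu_{a*}$ and $\mu_{*a}$ be the sums of row $a$ and column $a$. The total weights entering and leaving $a$ both equal $M_{aa}$. Hence $M$ is bounded on $\ell^2(\Lambda;H)$, and

$$\mathcal E_M(x):=\langle x,Mx\rangle=\frac12\sum_{a\ne b\in\Lambda\cup\{*\}}\mu_{ab}\|x_a-x_b\|^2.\tag{2.2}$$

Set $\mathcal B_M(x,z)=\langle x-z,M(x+z)\rangle$.

**Lemma 2.4** *For every multiplier $M$, centered $q$-family $T$ and $x\in\ell^2(\Lambda;H)$,*
$$\mathcal B_M(x,Tx)\ge(1-q)\mathcal E_M(x).$$

*Proof* It suffices to treat one label. Put $U=T/q$ and $\phi(t)=\mathcal B_M(x,tUx)$. Then $\phi$ is concave and $\phi(0)=\mathcal E_M(x)$, so we only need $\phi(1)\ge0$.

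For a free label, $\phi(1)=\mathcal E_M(x)-\mathcal E_M(Ux)\ge0$ by (2.2).

For a potential label, $U=2J_h-I$, where we may assume $h\ge h(0)=0$. Put $p=(x+Ux)/2$ and $w=(x-Ux)/2$. Then $w_a\in\partial h(p_a)$, and the numbers $h(p_a)\le\langle w_a,p_a\rangle$ are summable. Therefore,
$$\tfrac14\phi(1)=\sum_{a,b}\mu_{ab}\langle w_a,p_a-p_b\rangle\ge\sum_{a,b}\mu_{ab}\bigl(h(p_a)-h(p_b)\bigr)=0.\qquad\square$$

**Lemma 2.5** *Let $\Gamma$ be a real matrix on $\Lambda\neq\emptyset$, in one of the following cases.*

(F) *$\Lambda$ is finite. Every signal is then regarded as periodic.*

(S) *$\Lambda=\mathbb Z\times\{1,\dots,d'\}$, labels are shift-invariant, and $\Gamma$ is a convolution with a summable kernel.*

*Then at least one of the following holds.*

(i) *The equation $z=T\Gamma z$ has a nonzero periodic solution for some centered $q$-family of bounded mappings on a Euclidean space.*

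(ii) *There is a nonzero multiplier $M$, shift-invariant in case (S), such that $\mathcal B_M(\Gamma v,v)\le0$ for every $H$ and every $v\in\ell^2(\Lambda;H)$.*

*For $M$ as in (ii), $\Gamma$ preserves the space of real periodic signals $v$ such that $v_a=v_b$ whenever $a,b\in\Lambda\cup\{*\}$ and $\mu_{ab}>0$.*

*Proof* By orthonormal expansion, it is enough to verify (ii) for real signals.

First, consider case (F) and suppose that (ii) fails. Apply the minimax theorem to $\operatorname{tr}[(\Gamma-I)^\top M(\Gamma+I)\Sigma]$, where $M$ ranges over multipliers of trace one and $\Sigma$ over positive semidefinite matrices of trace one. Writing $\Sigma$ as a Gram matrix, we obtain a Euclidean signal $z\ne0$ such that, with $x=\Gamma z$, we have $\mathcal B_M(x,z)>0$ for all these $M$. By compactness, there is $q<1$ with $\mathcal B_M(x,z/q)\ge0$ for every multiplier $M$.

Let $\delta_a$ be the coordinate vectors, with $\delta_*=0$. For a free label, the multipliers $(\delta_a-\delta_b)(\delta_a-\delta_b)^\top$ show that $x_a\mapsto z_a/q$, together with $0\mapsto0$, is well defined and nonexpansive. For a potential label, use $\sum_i\delta_{a_i}(\delta_{a_i}-\delta_{a_{i+1}})^\top$ along cycles, which may pass through $*$. These show that the pairs $\frac12(x_a+z_a/q,\ x_a-z_a/q)$, together with $(0,0)$, are cyclically monotone. Lemma 2.2 now yields a centered $q$-family with $Tx=z$.

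To make the mappings bounded, take a smooth compactly supported function $\chi$ with values in $[0,1]$, equal to one on a ball about zero containing all $x_a$, and satisfying
$$\|u\|\,\|\nabla\chi(u)\|+\|u\|^2\|\nabla^2\chi(u)\|\le\eta.$$
A slowly varying function of $\log\|u\|$ will do. Replace a free $T_\ell$ by $\chi T_\ell$, and a potential $T_\ell=\nabla\varphi$, where $\varphi(0)=0$, by $\nabla(\chi\varphi)$. The Lipschitz constants are at most $q+3\eta$, which is less than one for small $\eta$. This proves (i).

Next, consider case (S) and suppose that (i) fails. For every $N$, case (F) gives a multiplier $M_N$ on $(\mathbb Z/N\mathbb Z)\times\{1,\dots,d'\}$ for the periodization of $\Gamma$. Average it over shifts and normalize its block at lag zero to have trace one. All its entries then lie in $[-1,1]$. Along a subsequence, the blocks at each fixed lag converge. By Fatou's lemma, the limit $M$ is a nonzero shift-invariant multiplier. For finitely supported $v$, the inequality for the periodization of $v$ reads
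$$\sum_{n,k\in\mathbb Z}(\Gamma v-v)_n^\top\,M_N(n-k\bmod N)\,(\Gamma v+v)_k\le0.$$
Since $\Gamma v\pm v\in\ell^1$, dominated convergence gives $\mathcal B_M(\Gamma v,v)\le0$. By density, (ii) holds.

Finally, let $v$ be as in the last assertion. Then $Mv=M^\top v=0$, so $0\ge\mathcal B_M(\Gamma v,v)=\mathcal E_M(\Gamma v)$. In case (S), both forms are taken per period; the inequality follows by truncating $v$ to long intervals and dividing by their length. The assertion follows from (2.2). □

## 3 Main results

**Theorem 3.1** *For every scheme, the following are equivalent.*

(i) *The scheme is cycle-free.*

(ii) *For every $q<1$ and every centered $q$-family on a Hilbert space, all orbits converge strongly to zero.*

(iii) *There are $\kappa_0\ge1$ and an integer $m\ge1$, depending only on the scheme, such that every perturbed orbit of every centered $q$-family satisfies, for all $N$,*
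$$\sum_{n=0}^N\|s_n\|^2\le K\Bigl(\|s_0\|^2+\sum_{n<N}\|e_n\|^2\Bigr),\qquad K=\frac{\kappa_0}{(1-q)^m}.\tag{3.1}$$

*In this case, for $N=\lceil16K^2\rceil$,*
$$\|s_N\|\le\frac14\|s_0\|+\Bigl(2K\sum_{n<N}\|e_n\|^2\Bigr)^{1/2}.\tag{3.2}$$

*Proof* Clearly (iii) implies (ii), and (ii) implies (i). To deduce (3.2) from (3.1), put $E=\sum_{n<N}\|e_n\|^2$. Some $k\le N$ satisfies $\|s_k\|^2\le K(\|s_0\|^2+E)/N$. Restarting at $k$ gives $\|s_N\|^2\le K(\|s_k\|^2+E)\le\frac1{16}\|s_0\|^2+2KE$.

Assume (i). The main task is to find $\kappa$ and $m$ such that every centered $q$-family satisfies
$$\|z\|\le\kappa(1-q)^{-m}\|z-TGz\|,\quad\forall z\in\ell^2(\mathbb Z;H^d).\tag{3.3}$$

**Step 1. Good equivalence relations.** A *test* consists of a Hilbert space $H$, a centered $q$-family $T$, and $z\in\ell^2(\mathbb Z;H^d)$ with $\|z\|=1$. Put $x=Gz$ and $e=z-Tx$. Their norms are bounded independently of the test.

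Call a nonnegative function of the test *small* if it is at most $\kappa(1-q)^{-m}\|e\|^\theta$ for some positive constants $\kappa,m,\theta$. Finite sums, square roots, and products with $(1-q)^{-1}$ preserve smallness. Centered $q$-families are invariant under the rescaling $T\mapsto T(t\,\cdot)/t$. Thus (3.3) will follow if the constant $1$ is small.

Let $V=(\mathbb Z\times\{1,\dots,d\})\cup\{*\}$. A vertex $a=(n,j)$ has time $t(a)=n$, label $\ell(j)$ and shifts $a+k=(n+k,j)$. Put $*+k=*$ and
$$D_{ab}(z)=\Bigl(\sum_{k\in\mathbb Z}\|z_{a+k}-z_{b+k}\|^2\Bigr)^{1/2}.$$
This is a shift-invariant pseudometric on $V$.

For an equivalence relation $\sim$ on $V$, call a class *proper* if it does not contain $*$. Let $\mathcal K$ be the space of real periodic signals that are constant on classes, and hence zero on the class of $*$. The relation is *good* if:

- (G1) it is shift-invariant, and each proper class has a single label;
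- (G2) $G\mathcal K\subseteq\mathcal K$;
- (G3) $D_{ab}(z)$ is small whenever $a\sim b$.

Equality is good. A shift-invariant relation is determined by the span of the vectors $\delta_a-\delta_b$ with $a\sim b$. This span is a submodule of the Noetherian module $\mathbb R[\zeta,\zeta^{-1}]^d$. Hence there is a maximal good relation $\sim$.

If it has no proper class, then $1=\|z\|\le\sum_jD_{(0,j),*}(z)$ is small, as required. We suppose that a proper class exists and construct a strictly larger good relation.

**Step 2. The quotient.** Every proper class is a shift of the class of some $(0,j)$. A class containing both $a$ and $a+k$ is invariant under the shift by $k$. Thus there are only finitely many infinite proper classes, and they have a common period $P$. The finite proper classes have bounded diameter in time, and shifts act freely on them.

Choose a representative $a_c$ of each proper class $c$, with $a_{c+k}=a_c+k$ for finite classes, and put $a_*=*$. Regard $G$ as a matrix indexed by vertices, and define
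$$\Gamma_{cc'}=\sum_{b\in c'}G_{a_cb}.$$

The signal $G\mathbf 1_{c'}$ is constant on classes. For infinite $c'$, this is (G2). For finite $c'$, apply (G2) to $\sum_l\mathbf 1_{c'+lN}$ and let $N\to\infty$. In the latter case $G\mathbf 1_{c'}$ tends to zero at infinity, so
$$\Gamma_{cc'}=0\quad\text{if $c$ is infinite and $c'$ is finite.}\tag{3.4}$$

If infinite proper classes exist, let $\Lambda$ be the set of these classes. This is case (F) of Lemma 2.5. Otherwise, let $\Lambda$ be the set of all proper classes. This is case (S). From now on, $\Gamma$ is restricted to $\Lambda$.

**Step 3. The quotient has a multiplier.** We exclude alternative (i) of Lemma 2.5. Suppose that $\bar z=T\Gamma\bar z$ is a solution as in that alternative.

In case (S), give each vertex the value of its class, and the value zero on the class of $*$. By (G1) and (G2), this is a nonzero periodic solution of $z=TGz$, a contradiction.

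In case (F), let $Z$ be the set of $P$-periodic Euclidean signals that are constant on classes and equal $\bar z_c$ on each $c\in\Lambda$. This is a nonempty finite-dimensional affine space. By (G1), (G2) and (3.4), the continuous mapping $TG$ sends $Z$ into a bounded subset of $Z$. Brouwer's theorem gives a nonzero periodic solution, again a contradiction.

Hence there is a multiplier $M$ as in Lemma 2.5(ii).

**Step 4. The multiplier enlarges the relation.** For fixed $i,j$, the set $\{k:(0,i)\sim(k,j)\}$ is empty or a coset of the group $\{k:(0,j)\sim(k,j)\}$. By (G3) and the triangle inequality, there is therefore a single small quantity $\Delta$ with
$$D_{ab}(z)\le(1+|t(a)-t(b)|)\Delta\quad(a\sim b;\ a,b\ne*),\qquad D_{a*}(z)\le\Delta\quad(a\sim*).$$

Let $\hat b$ be the representative of the class of $b$. By Step 2, $D_{b\hat b}(z)\le\kappa(1+|t(b)|)\Delta$ for a constant $\kappa$. For $c\in\Lambda$, using (3.4),
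$$x_{a_c+k}-\sum_{c'\in\Lambda}\Gamma_{cc'}z_{a_{c'}+k}=\sum_bG_{a_cb}\bigl(z_{b+k}-z_{\hat b+k}\bigr).\tag{3.5}$$
By Minkowski's inequality and the exponential decay of $G$, the $\ell^2$ norm of (3.5) with respect to $k$ is small.

In case (S), put $\bar z_c=z_{a_c}$. In case (F), put $\bar z_c=(z_{a_c+k})_k\in\ell^2(\mathbb Z;H)$, and let $T$ act coordinatewise. Define $\bar x$ in the same way. In both cases, $\bar x$ and $\bar z$ have uniformly bounded norms, and both $\|\bar x-\Gamma\bar z\|$ and $\|T\bar x-\bar z\|$ are small. Lemma 2.4 gives
$$(1-q)\mathcal E_M(\bar x)\le\mathcal B_M(\bar x,T\bar x)\le\mathcal B_M(\Gamma\bar z,\bar z)+\kappa'\bigl(\|\bar x-\Gamma\bar z\|+\|T\bar x-\bar z\|\bigr).$$
Since $\mathcal B_M(\Gamma\bar z,\bar z)\le0$, the quantity $\mathcal E_M(\bar x)$ is small.

Let $c,c'\in\Lambda\cup\{*\}$ satisfy $\mu_{cc'}>0$. By (2.2), and the shift invariance of $M$ in case (S), $D_{a_ca_{c'}}(x)$ is small. The two vertices have the same label, or one of them is $*$. Hence
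$$D_{a_ca_{c'}}(z)\le D_{a_ca_{c'}}(x)+2\|e\|$$
is small as well.

Let $\sim'$ be generated by $\sim$ and all shifts of these pairs $(a_c,a_{c'})$. It is strictly larger than $\sim$, because $M\ne0$, and it satisfies (G1) and (G3).

To check (G2), let $v$ be periodic and constant on the classes of $\sim'$. Then $Gv\in\mathcal K$, and $(Gv)_{a_c}=\sum_{c'\in\Lambda}\Gamma_{cc'}v_{a_{c'}}$ for $c\in\Lambda$. The last assertion of Lemma 2.5 gives $(Gv)_{a_c}=(Gv)_{a_{c'}}$ whenever $\mu_{cc'}>0$. Applying this to all shifts of $v$ proves (G2).

This contradicts maximality, and (3.3) follows.

**Step 5. Arbitrary orbits.** We use the homotopy argument of [15]. Consider first a perturbed orbit with $e,z\in\ell^2$, and extend $z$ by zero to negative times. Since $x_n=(Gz)_n+\mathsf C\mathsf A^ns_0$ for $n\ge0$, inequality (3.3) and the stability of $\mathsf A$ give
$$\|x\|_{\ell^2}+\|s\|_{\ell^2}\le K_1\bigl(\|s_0\|+\|e\|_{\ell^2}\bigr),\qquad K_1=\kappa''(1-q)^{-m}.\tag{3.6}$$
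The same bound holds for each family $\tau T$ with $\tau\in[0,1]$.

Call $\tau$ *acceptable* if, for perturbed orbits of $\tau T$, the condition $e\in\ell^2$ implies $z\in\ell^2$. Clearly $0$ is acceptable. Let $\tau$ be acceptable and let $\tau'\in[0,1]$ satisfy $|\tau'-\tau|\le1/(2K_1)$. Up to time $N$, a perturbed orbit of $\tau'T$ is one of $\tau T$ with errors $e_n+(\tau'-\tau)Tx_n$. Continue it with zero errors. By (3.6),
$$\|x\|_{\ell^2[0,N]}\le K_1\bigl(\|s_0\|+\|e\|_{\ell^2}\bigr)+\tfrac12\|x\|_{\ell^2[0,N]}.$$
Letting $N\to\infty$ shows that $\tau'$ is acceptable. After finitely many steps, $1$ is acceptable. Applying (3.6) with the errors set to zero from time $N$ onward, and squaring, we obtain (3.1) with new constants. □

The polynomial bound allows the mappings to vary slowly, as in iterative regularization [16]. We say that $\{\alpha_n\}\subset(0,1)$ is *$r$-slow* if
$$\alpha_n\to0\quad\text{and}\quad\alpha_{n+1}-\alpha_n=O(\alpha_n^r).$$
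For $r>1$, the sequence $(n+2)^{-a}$ is $r$-slow when $0<a\le1/(r-1)$. The sequence $1/\log(n+3)$ is $r$-slow for every $r$.

**Proposition 3.2** *Let the scheme be cycle-free, and let $\{\alpha_n\}$ be $r$-slow with $r=8m+2$, where $m$ is as in Theorem 3.1. Let $\kappa\geq1$, and let $T^{(n)}$ be $(1-\alpha_n^2/\kappa)$-families with regular equilibria $\bar s_n$ and corresponding evaluation points $\bar x_n$. Assume that*
$$\|T^{(n)}_\ell0\|\le\kappa,\qquad\|T^{(n)}_\ell u-T^{(k)}_\ell u\|\le\kappa|\alpha_n-\alpha_k|(1+\|u\|).$$
*If step $n$ of (2.1) uses $T^{(n)}$, then $s_n-\bar s_n\to0$ and $x_n-\bar x_n\to0$.*

*Proof* Let $K_n=\kappa_0(\kappa/\alpha_n^2)^m$, $N_n=\lceil16K_n^2\rceil$ and $\eta_n=N_n\alpha_n^r$. By the mean value theorem, the increments of $\alpha_n^{1-r}$ are bounded. Since $N_n\alpha_n^{r-1}\to0$, it follows that $N_n=o(n)$ and that, uniformly for $n-N_n\le k\le n$,
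$$\alpha_k-\alpha_n=O(\eta_n),\qquad K_k=O(K_n).$$
Because $\mathsf D$ is strictly triangular, the evaluation points are uniformly Lipschitz functions of the state, and their norms are $O(1+\|s\|)$.

By (3.1), a constant perturbed orbit with constant error $e$ satisfies $\|s\|^2\le K\|e\|^2$. Applied to the family $T^{(k)}-T^{(k)}0$, this gives $\|\bar s_k\|=O(K_n^{1/2})$. Applied to $T^{(n)}$, centered at its equilibrium, it then gives $\|\bar s_k-\bar s_n\|=O(K_n\eta_n)$.

Put $w_n=\|s_n-\bar s_n\|$ and $W_n=\max_{n-N_n\le k<n}w_k$. On $[n-N_n,n]$, the iteration is a perturbed orbit of $T^{(n)}$ with errors $O(\eta_n(K_n^{1/2}+W_n))$. By (3.2),
$$w_n\le\tfrac14W_n+O(K_n^2\eta_n)(1+W_n).$$
Since $K_n^2\eta_n=O(\alpha_n^2)$, we have $w_n\le\frac12W_n+o(1)$ for large $n$. Thus $\{w_n\}$ is bounded, and $\limsup w_n\le\frac12\limsup w_n$. Both assertions follow. □

A *fixed-point scheme* is a scheme with a single free label and $G(1)\mathbf 1=\mathbf 1$. The last condition says that each fixed point $p$ of $T$ gives an equilibrium with all $x^j=p$. Its *intermixed algorithm* is

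$$\begin{cases}x_n=\mathsf Cs_n+\mathsf Dz_n,\qquad y_n=\mathsf Ct_n+\mathsf Dw_n,\\ z_n^j=\alpha_ng_1(y_n^j)+(1-\alpha_n)T_1x_n^j,\\ w_n^j=\alpha_ng_2(x_n^j)+(1-\alpha_n)T_2y_n^j,\qquad j=1,\dots,d,\\ s_{n+1}=\mathsf As_n+\mathsf Bz_n,\qquad t_{n+1}=\mathsf At_n+\mathsf Bw_n.\end{cases}\tag{3.7}$$

Algorithm (1.2) is the case $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)=(1-\beta,\beta,1,0)$.

We say that (3.7) *converges universally* if the following holds for every $H$, all nonexpansive $T_i:H\to H$ with $\Omega_i=\operatorname{Fix}(T_i)\ne\emptyset$, all contractions $g_i:H\to H$, and all initial states: for each $j$, $x_n^j\to x^*$ and $y_n^j\to y^*$ strongly, where $(x^*,y^*)$ solves (1.3).

**Theorem 3.3** *For a fixed-point scheme, the following are equivalent.*

(i) *The scheme is cycle-free.*

(ii) *There is $r$ such that (3.7) converges universally for every $r$-slow sequence.*

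(iii) *Algorithm (3.7) converges universally for $\alpha_n=1/\log(n+3)$.*

(iv) *Algorithm (3.7) converges universally for some sequence $\{\alpha_n\}\subset(0,1)$.*

*Proof* Assume (i). On $H\times H$, put
$$T(x,y)=(T_1x,T_2y),\qquad g(x,y)=(g_1(y),g_2(x)).$$
Then $T$ is nonexpansive and $g$ is a $\sigma$-contraction for some $\sigma<1$. Algorithm (3.7) is the scheme applied to $T^{(n)}=\alpha_ng+(1-\alpha_n)T$, whose Lipschitz constant is at most $1-(1-\sigma)\alpha_n$.

Let $p_n$ be the fixed point of $T^{(n)}$. Proposition 3.2 gives $(x_n^j,y_n^j)-p_n\to0$. Lemma 2.2(iv), with $\mathcal A=I-T$ and $t=(1-\alpha_n)/\alpha_n$, gives $p_n\to(x^*,y^*)$. This proves (ii).

Clearly (ii) implies (iii), and (iii) implies (iv). Finally, suppose that a contraction $T$ with $T0=0$ has a nonzero periodic orbit. Take $T_1=T_2=g_1=g_2=T$, and start with $s_0=t_0$ on this orbit. For every choice of $\{\alpha_n\}$, both halves of (3.7) follow the orbit, whereas $x^*=y^*=0$. Hence (iv) implies (i). □

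**Theorem 3.4** *Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing with limit zero. Algorithm (3.7) converges universally for every cycle-free fixed-point scheme if and only if $\{\alpha_n\}$ is $r$-slow for every $r$.*

*Proof* Sufficiency follows from Theorem 3.3. For necessity, let $d\ge4$ and consider the fixed-point scheme
$$x^1_{n+1}=z^1_n,\qquad x^2_{n+1}=\tfrac12(z_n^1+x_n^1),\qquad x^j_{n+1}=z^j_n+z^{j-1}_n-z^1_n\quad(3\le j\le d).$$
For a contraction fixing zero, $x_n^j\to0$ by induction on $j$. So the scheme is cycle-free.

Let $\phi$ be the distance function of $\{0,\alpha_0,\alpha_1,\dots\}\subset\mathbb R$. On $\mathbb R^2$, take
$$T_1(\xi,u)=T_2(\xi,u)=\bigl(0,\max\{u,\phi(\xi)\}\bigr),\qquad g_1=g_2\equiv(1,0).$$
The mappings $T_i$ are nonexpansive and fix the origin. Start (3.7) at zero, and write $x_n^j=(\xi_n^j,u_n^j)$.

By induction, $\xi^j_{n+1}=\alpha_n$ for $j\ne2$, $u_n^1=u_n^2=0$, and all $u_n^j\ge0$. For $n\ge1$, we also have $\phi(\xi^2_{n+1})=\frac12(\alpha_{n-1}-\alpha_n)=:\varepsilon_n$. Consequently,
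$$u^3_{n+2}=(1-\alpha_{n+1})(u^3_{n+1}+\varepsilon_n),\qquad u^j_{n+1}=(1-\alpha_n)(u^j_n+u^{j-1}_n)\quad(j\ge4).$$
It follows that
$$u^d_{n+2+k}\ge(1-\alpha_n)^{k+1}\binom{k}{d-3}\varepsilon_n.$$
Take $k=\lfloor1/\alpha_n\rfloor$. Boundedness of the iterates then forces $\varepsilon_n=O(\alpha_n^{d-3})$. Since $d$ is arbitrary, the proof is complete. □

In particular, no sequence $(n+2)^{-a}$ serves all cycle-free schemes. Our parameter condition is stronger than the one in [3], and at this level of generality it has to be.

We now let the resolvent and the operator in (1.1) be evaluated separately. A *splitting scheme* has one potential label, with mapping $R$, one free label, with mapping $F$, and a parameter $\lambda\in(0,1]$. Writing $F^\lambda=(1-\lambda)I+\lambda F$, we require that every solution of
$$p=\tfrac12(I+R)F^\lambda p\tag{3.8}$$
gives an equilibrium in which $F$ is always evaluated at $p$ and $R$ at $F^\lambda p$. For $R=2J_{\lambda\gamma h}-I$ and $F=I-\gamma A$, equation (3.8) reads $0\in Ap+\partial h(p)$.

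**Theorem 3.5** *Let $C\subseteq H$ be closed and convex, with indicator function $\iota_C$. For $i=1,2$, let $f_i$ be proper, convex and lower semicontinuous, with $h_i=f_i+\iota_C$ proper. Let $A_i,B_i:H\to H$ be $\delta$-inverse strongly monotone, $T_i:H\to H$ nonexpansive, and $g_i:H\to H$ contractions. Assume that*
$$\Omega_i=\operatorname{Fix}(T_i)\cap VI(C,A_i,f_i)\cap VI(C,B_i,f_i)\ne\emptyset.$$
*Let $a_i\in(0,1)$, $0<\gamma\le\delta/(1+2\delta)$, and $E_i=a_iA_i+(1-a_i)B_i+I-T_i$. Run a cycle-free splitting scheme on $H\times H$, using at step $n$*
$$\begin{aligned}R_n(x,y)&=(1-\alpha_n^2)\bigl(2J_{\lambda\gamma h_1}x-x,\ 2J_{\lambda\gamma h_2}y-y\bigr),\\ F_n(x,y)&=\bigl(x-\gamma E_1x+\tfrac{\alpha_n}2(g_1(y)-x),\ y-\gamma E_2y+\tfrac{\alpha_n}2(g_2(x)-y)\bigr).\end{aligned}$$
*There is $r$, depending only on the scheme, such that for every $r$-slow sequence the points at which $F_n$ is evaluated converge strongly to the solution $(x^*,y^*)$ of (1.3).*

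*Proof* First, we show that $(E_i+\partial h_i)^{-1}0=\Omega_i$, following [3, Lemma 2.5]. Drop the index. If $p\in\Omega$, then $-Ap,-Bp\in\partial h(p)$ and $Tp=p$, so $-Ep\in\partial h(p)$.

If also $-Ex\in\partial h(x)$, then $\langle Ex-Ep,x-p\rangle\le0$. Since $I-T$ is $\frac12$-inverse strongly monotone, this forces $Ax=Ap$, $Bx=Bp$ and $Tx=x$. The numbers
$$h(x)-h(p)+\langle Ap,x-p\rangle\quad\text{and}\quad h(x)-h(p)+\langle Bp,x-p\rangle$$
are nonnegative, and their combination with weights $a,1-a$ is nonpositive. Both therefore vanish. Thus $x$ minimizes both $h+\langle Ax,\cdot\rangle$ and $h+\langle Bx,\cdot\rangle$, so $x\in\Omega$.

Next, $E_i$ is $\delta/(1+2\delta)$-inverse strongly monotone, so $I-\gamma E_i$ is the mean of $I$ and a nonexpansive mapping. Hence $F_n$ has Lipschitz constant at most $1-(1-\sigma)\alpha_n/2$, where $\sigma<1$ is a common Lipschitz constant of $g_1,g_2$. Proposition 3.2 applies. It remains to find the limit of the solutions $p_n$ of (3.8) for $R_n,F_n$.

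Let $J=J_{\lambda\gamma h_1}\times J_{\lambda\gamma h_2}$ and $g(x,y)=(g_1(y),g_2(x))$. The operator $\mathcal A=(E_1+\partial h_1)\times(E_2+\partial h_2)$ is maximal monotone. The fixed point $\hat p_n$ of $JF_n^\lambda$ satisfies
$$\hat p_n=\bigl(I+(2\gamma/\alpha_n)\mathcal A\bigr)^{-1}g(\hat p_n),$$
so $\hat p_n\to(x^*,y^*)$ by Lemma 2.2(iv). The mapping $\frac12(I+R_n)F_n^\lambda$ moves $\hat p_n$ by $O(\alpha_n^2)$, and its Lipschitz constant is at most $1-\lambda(1-\sigma)\alpha_n/2$. Therefore, $\|p_n-\hat p_n\|=O(\alpha_n)$. □

## 4 Applications

### 4.1 The split-feasibility problem

Let $L_1,L_2:H\to H'$ be nonzero bounded linear operators between Hilbert spaces, and let $C\subseteq H$ and $Q\subseteq H'$ be closed and convex. Put $S_i=\{x\in C:L_ix\in Q\}$.

**Corollary 4.1** *Let $T_i$ be nonexpansive with $\Omega_i=\operatorname{Fix}(T_i)\cap S_i\ne\emptyset$. For every cycle-free splitting scheme, the algorithm of Theorem 3.5 with*
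$$f_i=0,\quad A_i=B_i=L_i^*(I-P_Q)L_i,\quad\delta=\min_i\|L_i\|^{-2},\quad\alpha_n=1/\log(n+3)$$
*converges strongly to the solution of (1.3).*

*Proof* The operator $A_i$ is $\|L_i\|^{-2}$-inverse strongly monotone and is the gradient of $\frac12\operatorname{dist}(L_i\,\cdot,Q)^2$. As $S_i\ne\emptyset$, the minimizers of this function on $C$ form $S_i$. Thus $VI(C,A_i,0)=S_i$. □

### 4.2 The convex-minimization problem

For $0<\mu<\frac12$, let $\mathcal F_\mu$ be the class of $\mu$-strongly convex functions with $(1-\mu)$-Lipschitz gradient. A *gradient method* is a scheme with a single potential label and $G(1)\mathbf 1=\mathbf 1$, applied to $T=I-2\nabla\mathcal Q$. The standing assumption on $\mathsf A$ means that all orbits tend to zero for $\mathcal Q=\frac14\|\cdot\|^2$. Let $\bar s$ be the equilibrium given by the minimizer of $\mathcal Q$.

**Corollary 4.2** *For every gradient method, exactly one of the following holds.*

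(i) *For some $\mu$ and some $\mathcal Q\in\mathcal F_\mu$ on a Euclidean space, there is a periodic orbit other than $\bar s$, possibly of period one.*

(ii) *There are $\kappa,m>0$ such that, for every $\mu$ and every $\mathcal Q\in\mathcal F_\mu$ on a Hilbert space,*
$$\|s_n-\bar s\|\le\kappa\mu^{-m}\exp(-\mu^mn/\kappa)\|s_0-\bar s\|.$$

*Proof* By the Baillon–Haddad theorem [12], $\mathcal Q\in\mathcal F_\mu$ if and only if the gradient mapping $T$ is $(1-2\mu)$-Lipschitz. If (i) fails, the scheme is cycle-free. Center it at $\bar s$, iterate (3.2), and use (3.1) for the remaining steps. This gives (ii), which in turn excludes (i). □

Thus the question of [8] has a positive answer for these methods on $\bigcup_\mu\mathcal F_\mu$, provided the dimension is unrestricted and spurious equilibria count as cycles.

## 5 Examples

With one evaluation per step, the criterion is explicit.

**Example 5.1** A fixed-point scheme with $d=1$ is cycle-free if and only if $|G(\zeta)|\le1$ on the unit circle, which is the classical small-gain condition. Sufficiency follows from Parseval's identity over one period. Conversely, if the inequality fails, it fails at some root of unity $\zeta_0$. Multiplication by $1/G(\zeta_0)$ is then a contraction of $\mathbb C=\mathbb R^2$ with the periodic solution $z_n=\zeta_0^{-n}$.

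Consider the inertial Mann scheme
$$x_n=u_n+\theta(u_n-u_{n-1}),\qquad u_{n+1}=\tfrac12(x_n+z_n),\qquad0\le\theta\le1.$$
Here $G=\omega/(2-\omega)$ with $\omega=(1+\theta)\zeta-\theta\zeta^2$, so the condition is $\operatorname{Re}\omega\le1$. For $\zeta=e^{it}$,
$$1-\operatorname{Re}\omega=(1-\cos t)(1-\theta-2\theta\cos t).$$
Hence its intermixed algorithm, with $\alpha_n=1/\log(n+3)$, converges universally exactly when $\theta\le\frac13$. This constant is familiar from the weak convergence theorem of [17].

For unrestricted $d$, there is no such effective test. Stability is known to be undecidable for systems with a prescribed piecewise linear nonlinearity [18]. In our setting the mapping is arbitrary, so we encode the computation in the multiplier instead.

Let $\mathcal W$ be the algebra of absolutely summable real Laurent series $y=\sum_ky(k)\zeta^k$, ordered coefficientwise. For matrices over $\mathcal W$, the symbol $*$ means transposition together with $\zeta\mapsto\zeta^{-1}$. Put $w=\sum_{k\ge0}4^{-k}\zeta^k$. We use two-counter machines started with empty counters, whose halting problem is $\Sigma^0_1$-complete [19].

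**Lemma 5.2** *From a machine one can compute finitely many polynomials $c_{jb}\in\mathbb Q[\zeta]$ such that the system*
$$\sum_{j=2}^sy_jc_{jb}\ge c_{1b},\qquad b=1,\dots,t,\tag{5.1}$$
*has no solution in $\mathcal W$ if the machine halts, and has a solution with $0\le y_j\le2w$ otherwise.*

*Proof* Encode a configuration by the counters and the indicator vector $\xi$ of the current instruction. If instruction $j$ tests a counter with value $c$, then $(\xi_j-c)_+$ indicates that it is active and finds zero. The next configuration is a linear function of the present one and of these numbers. Using two blocks of coordinates alternately, we obtain a recursion
$$u(0)=u_0,\qquad u(k+1)=(Lu(k))_+,\tag{5.2}$$
where $u_0$ is a coordinate vector, such that the machine halts exactly when a specified coordinate $u_o(k)$ is nonzero for some $k$. By homogeneity, we may scale the rational matrix $L$ so that its absolute column sums are at most $\frac14$.

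Consider unknown series $u,\tilde v,g$, with all components between $0$ and $2w$. Put $v(k)=4^k\tilde v(k)$. Impose $u(0)=u_0$, $g(0)=u_0^\top v(0)$ and, for $k\ge0$,
$$u(k+1)\ge Lu(k),\quad v(k)\le\mathbf 1+L^\top v(k+1),\quad g(k)=\mathbf 1^\top u(k)+g(k+1),\quad u_o(k)=0.$$
Telescoping gives
$$g(0)-u_0^\top v(0)=\sum_{k\ge0}\Bigl[u(k)^\top\bigl(\mathbf 1+L^\top v(k+1)-v(k)\bigr)+v(k+1)^\top\bigl(u(k+1)-Lu(k)\bigr)\Bigr].\tag{5.3}$$

For a solution, every product on the right is nonnegative and hence zero. If $u_i(k+1)>0$, then $v_i(k+1)\ge\frac12$, and so $u_i(k+1)=(Lu(k))_i$. Thus (5.2) holds, and the machine does not halt.

Conversely, suppose that it does not halt. Take $u$ from (5.2), so that $\mathbf 1^\top u(k)\le4^{-k}$, and put $g(k)=\sum_{l\ge k}\mathbf 1^\top u(l)$ for $k\geq0$. Let $\Pi_k$ be the coordinate projection onto the support of $u(k)$. By the contraction principle, $v(k)=\Pi_k(\mathbf 1+L^\top v(k+1))$ has a solution with entries in $[0,2]$. The right-hand side of (5.3) vanishes, so all the conditions hold.

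It remains to put the conditions in the form (5.1). Include $w$ in the list $y$ of unknowns, with the constraint $(1-\zeta/4)w=1$. Apart from the bounds, each condition consists of rational linear inequalities of the form $l(y(0))\ge0$, or $l(y(k))+l'(y(k+1))\ge0$ for all $k\ge0$. Given the bounds, these are equivalent to $l(y)+\kappa\zeta w\ge0$ and $\zeta l(y)+l'(y)\ge-\kappa$, respectively, for a sufficiently large computable integer $\kappa$. □

**Theorem 5.3** *For fixed-point schemes with rational coefficients, being cycle-free is $\Pi_1^0$-complete. In particular, it is undecidable whether (3.7) converges universally with $\alpha_n=1/\log(n+3)$.*

*Proof* For a given period and dimension, Lemma 2.2(i) expresses the existence of a nonzero periodic orbit by finitely many polynomial inequalities. This is decidable by Tarski's theorem, so the property is in $\Pi_1^0$. We construct a scheme that is cycle-free exactly when a given machine does not halt.

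Divide the right-hand sides of (5.1) by $16s$. In the nonhalting case we then have $0\le y_j\le w/(8s)$. Also include the trivial inequality $0\ge-1$ in (5.1).

Index the first block of coordinates by $\mathcal I=\{\pm1,\dots,\pm s\}$, and a separate second block by the inequalities $b=1,\dots,t$. Define vectors $\rho,h\in\mathbb R^{\mathcal I}$ and $\nu\in\mathbb R^t$ by
$$\rho_j=j,\qquad h_1=0,\quad h_{-1}=h_2=2,\quad h_j=1\text{ otherwise},\qquad\nu_b=b.$$
For a rational $\varepsilon>0$ to be chosen, put
$$U_{jb}=\varepsilon^2c_{jb}\ \ (j\ge1),\qquad U_{-1,b}=-\frac{\varepsilon^2}2\sum_{j\ge2}h_jc_{jb},\qquad U_{jb}=0\ \ (j\le-2),$$
$$\pi=\sum_{k\in\mathbb Z}2^{-|k|}\zeta^k=\frac{3\zeta}{(2-\zeta)(2\zeta-1)},\qquad Q=-\varepsilon\pi\nu h^\top.$$
Then $QU=0$, $Q\rho=0$ and $Q\delta_1=0$. Hence
$$S=\begin{pmatrix}I&U\\Q&I\end{pmatrix}\quad\text{has inverse}\quad\begin{pmatrix}I+UQ&-U\\-Q&I\end{pmatrix}.$$

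Let $O_1$ and $O_2$ be the orthogonal projections onto the second block and onto the line through $(\rho,0)$. The matrices $P_i=S^{-1}O_iS$ are
$$P_1=\begin{pmatrix}-U\\I\end{pmatrix}\begin{pmatrix}Q&I\end{pmatrix},\qquad P_2=\frac1{\|\rho\|^2}\begin{pmatrix}\rho\\0\end{pmatrix}\begin{pmatrix}\rho^\top&\rho^\top U\end{pmatrix}.$$
Define
$$G=\frac{\zeta(2\zeta-1)}{2-\zeta}\bigl[I+(\zeta-1)P_1+(\zeta^2-1)P_2\bigr].$$
Then $G(1)=I$, and $(2-\zeta)^2G$ is a polynomial with rational coefficients and no constant term. So $G$ belongs to a rational fixed-point scheme of the form $x_{n+1}=x_n-\frac14x_{n-1}+\sum_k\mathsf B_kz_{n-k}$, with a finite sum.

Identify a shift-invariant multiplier with its symbol $\Psi=\Psi^*$. For $\Gamma=G$, the inequality in Lemma 2.5(ii) says that $\Psi-G^*\Psi G$ is positive semidefinite on the unit circle. There, $SGS^{-1}$ is unitary. Taking traces shows that the inequality is an equality and that $\Phi=(S^{-1})^*\Psi S^{-1}$ commutes with $SGS^{-1}$. The numbers $1,\zeta,\zeta^2$ are distinct for $\zeta\neq\pm1$. By continuity, the inequality is therefore equivalent to $\Phi$ commuting with $O_1$ and $O_2$, that is, to
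$$\Psi P_i=P_i^*\Psi,\qquad i=1,2.\tag{5.4}$$

First, suppose that the machine halts, and let a multiplier $\Psi$ satisfy (5.4). Since $P_1\delta_1=0$, row $1$ of $\Psi P_1$ vanishes. Thus, for $b$ in the second block,
$$0\ge\Psi_{1b}=\varepsilon^2\Bigl(\Psi_{11}c_{1b}-\sum_{j\ge2}y_jc_{jb}\Bigr),\qquad y_j:=\tfrac12h_j\Psi_{1,-1}-\Psi_{1j}.$$
The trivial inequality gives $\Psi_{11}\ge0$. As its coefficients at nonzero lags are nonpositive, $\Psi_{11}$ is a constant. If it were positive, $y/\Psi_{11}$ would solve (5.1). So it is zero, and $\Psi\delta_1=0$. By (5.4), $\Psi P_2\delta_1=0$, that is, $\Psi(\rho,0)=0$.

Apply (2.2) to the signal equal to $(\rho,0)$ at time zero and to zero elsewhere. The entries of $\rho$ are distinct and nonzero, so all columns of $\Psi$ in the first block vanish. Now (5.4) gives
$$0=\Psi P_1\delta_2=-2\varepsilon\pi\,\Psi(0,\nu).$$
Since $\pi$ has no zeros on the circle, $\Psi(0,\nu)=0$, and the same argument yields $\Psi=0$. By Lemma 2.5, the scheme is not cycle-free.

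Next, suppose that the machine does not halt, and take the solution $y$ of (5.1). Let $X=X^*$ be indexed by $\mathcal I$, with unit diagonal and $X_{ij}=-y_{|j|}$ for $|i|=1$, $|j|\ge2$. All entries not determined by these conditions are zero. Then $X\rho=\rho$, and the off-diagonal coefficients in each row of $X$ have total absolute value at most $\frac13$.

Put $Z=I-U^*XU$. The matrix $\Phi=\operatorname{diag}(X-Q^*ZQ,\,Z)$ commutes with $O_1$ and $O_2$. Using $QU=0$, we find
$$\Psi=S^*\Phi S=\begin{pmatrix}X&W\\W^*&I\end{pmatrix},\qquad W=XU+Q^*Z.$$
Row $1$ of $W$ is nonpositive by (5.1). The entries of $XU$ and $U^*XU$ have coefficients $O(\varepsilon^24^{-|k|})$, and $\pi\sum_k4^{-|k|}\zeta^k\le3\pi$. Hence, coefficientwise,
$$W_{jb}=-\varepsilon h_jb\,\pi+O(\varepsilon^2)\pi.$$

The implied constant can be computed from the $c_{jb}$, without knowing $y$. We can therefore compute $\varepsilon$ in advance so that $W\le0$ and the coefficients of $W$ have total absolute value at most $\frac13$. Then $\Psi$ is a multiplier with positive row sums, and $G^*\Psi G=\Psi$.

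For a periodic orbit of a centered $q$-family, the energies (2.2) per period satisfy $\mathcal E_\Psi(x)=\mathcal E_\Psi(z)\le q^2\mathcal E_\Psi(x)$. The positive row sums force $x=0$. Hence the scheme is cycle-free. □

## 6 Conclusion

For schemes with constant coefficients and a stable linear part, the absence of cycles for centered contractions implies a polynomial stability bound in every Hilbert space. For fixed-point schemes, it characterizes universal strong convergence of the intermixed algorithm with $\alpha_n=1/\log(n+3)$. It is also sufficient for the regularized splitting schemes of Theorem 3.5. Among nonincreasing null sequences, those that serve all cycle-free fixed-point schemes are exactly the ones that are $r$-slow for every $r$.

The criterion cannot be replaced by a terminating algorithmic test. Our proof gives no explicit bound on the exponent $m$, and it does not cover general variable coefficients or operators that are merely monotone and Lipschitz continuous.
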